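# How many playouts does higher-order reasoning need? Nested beliefs in random games with limited foresight

Claude

*Autonomous unpublished manuscript*

## Abstract

In Turrini's Epistemic Monte-Carlo Tree Games, a player values positions by averaging playouts and credits later movers with subsets of her playouts. They, in her model, do the same. We ask how sampling error travels through this hierarchy. We study random binary zero-sum trees of depth $d$ in which a fair coin assigns the mover at each node, playouts are unbiased, and each of $k$ orders of belief keeps a random half of the sample above it. For every fixed $k$ we determine, up to constant factors, the probability of missing the optimal first move. Looking deeper helps at order 0, leaves the size of the error unchanged at order 1, and is harmful from order 2 on. For $k\ge2$ the error vanishes exactly when the number of playouts per position outgrows $d^{\,2-2(2/3)^{k-1}}$. Below this threshold the move is asymptotically a fair coin toss, even conditionally on the game and on the player's own playouts.

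## 1 Introduction

A program that cannot search a game to its end may stop at some horizon and estimate the positions there by random playouts. Its estimates are noisy, and so are those of its opponents. Turrini (2016) built a solution concept for such players. In his Epistemic Monte-Carlo Tree Games (EMTGs), a player has a belief about which of her playouts each later mover has seen, a belief about that mover's beliefs of the same kind, and so on. She best responds to the moves that these beliefs predict.

**The problem.** Each level of the hierarchy decides from a finite sample and hands its mistakes to the level above as predictions. Results on the existence and computation of solutions do not tell us whether these mistakes die out or accumulate. How many playouts does a player need before her $k$-th order reasoning reflects the game rather than the accidents of sampling?

**Our contribution.** We answer this question for the random zero-sum games of Section 2. They have binary moves, independent costs of mistakes, randomly assigned movers and unbiased playouts. Everybody sees to the same frontier, at depth $d$. The first mover has $2^km$ playouts per frontier position, and each of her $k$ orders of belief keeps an independent random half of the sample above it.

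Let $P_k(d,m)$ be the probability that she misses the optimal move. We prove (Theorem 11) that for fixed $k$, uniformly in $d$ and $m$,

$$P_0\asymp\frac1{d+\sqrt m},\qquad P_k\asymp\min\left\{1,\ \frac1{\sqrt m}\Big(1+\frac d{\sqrt m}\Big)^{(3/2)^{k-1}-1}\right\}\quad(k\ge1).$$

Each order therefore has its own sampling requirement.

| Order $k$ | The error tends to 0 if and only if |
|---|---|
| 0 | $d+m\to\infty$ |
| 1 | $m\to\infty$ |
| 2 | $m/d^{2/3}\to\infty$ |
| 3 | $m/d^{10/9}\to\infty$ |
| any $k\ge1$ | $m/d^{\theta_k}\to\infty$, where $\theta_k=2-2(2/3)^{k-1}$ |

If instead $k\ge2$ and $m/d^{\theta_k}\to0$, her move becomes a fair coin toss even after we condition on the game and on all her playouts (Theorem 10). Backwards induction on the same playouts finds the optimal move with probability tending to one.

**Related literature.** Order 0 is the sight-compatible backwards induction of Grossi and Turrini (2012). Recursive opponent models go back at least to the M\* algorithm of Carmel and Markovitch (1994), whose experiments show that an inaccurate model can do harm. Donkers (2003) examines the risks that evaluation errors create for opponent-model search. For a related nested formalism, Zeng and Doshi (2012) point out the difficulty of bounding errors inherited from lower levels. We know of no earlier matching bounds on sampling error in terms of the order of belief and the depth of search.

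That deeper search can produce worse moves is known as *pathology* (Beal 1980; Nau 1982; Pearl 1983). It has also been found in Monte-Carlo tree search (Nguyen and Ramanujan 2024). Similarity between the values of nearby positions is a standard explanation for its absence (Nau et al. 2010). Our games have this similarity, and minimax benefits from depth in them, so the pathology here comes from the beliefs.

Our model is a symmetric variant of the prefix value trees of Furtak and Buro (2009), with additive evaluation noise as in Luštrek, Gams and Bratko (2005). Minimax recursions on trees with additive random payoffs are studied by Devroye and Kamoun (1996) and by Angel, Ray and Spinka (2026). Our players judge each action by one simulated consequence, as do the procedurally rational players of Osborne and Rubinstein (1998).

**Paper Structure.** Section 2 describes the games and the probabilistic tools. Section 3 defines the beliefs, analyses the passage from one order to the next, and proves the two theorems. Section 4 discusses their scope.

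## 2 Random games with limited foresight

**Games and playouts.** Histories are binary strings of length at most $d$, where $d\ge 1$. The *height* of $h$ is $d-|h|$, and the histories of height 0 form the *frontier*. Fix

- a probability density $f$ that is even, bounded, continuous and strictly positive, with all moments finite;
- a symmetric random variable $\eta$, not almost surely zero, with all moments finite.

For instance, both may be standard Gaussian.

**Definition 1 (Symmetric prefix value game).** Each history $h$ of positive height receives an independent *gap* $g_h$ with density $f$. Max moves at $h$ if $g_h>0$, and Min moves otherwise. Values for Max are given by

$$V(\varnothing)=0,\qquad V(h0)=V(h),\qquad V(h1)=V(h)-g_h.$$

A *playout* from a frontier position $z$ pays Max $V(z)$ plus an error distributed as $\eta$, and pays Min the negative of this. The errors are independent of each other and of the gaps.

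Thus $V$ is the backwards induction value obtained from its frontier values. Move 0 is always the unique optimal move, and move 1 costs the mover $|g_h|$. A player who chooses 1 *errs*. The procedures below make no use of these labels.

**Conventions and tools.** We write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$, where $r\ge2$ is always an even integer. Positive constants $c,C$ may change from line to line. They may depend on $f$, $\eta$, $r$, the order of belief, and the parameters $K,\lambda$ introduced below. They never depend on heights or on $m$. The symbol $\asymp$ means equality up to such constants.

We use the Paley–Zygmund inequality and two other standard results.

- *Burkholder's inequality* (1973). Martingale increments $D_i$ satisfy $\|\sum D_i\|_{2r}\le C\|\sum D_i^2\|_r^{1/2}$. In particular, the mean of $M$ playout errors has $L^r$ norm at most $C/\sqrt M$.
- *Esseen's inequality* (1966). Every real random variable $X$ satisfies $\sup_x\mathbb P(|X-x|\le1)\le C\int_{-1}^1|\mathbb Ee^{\mathrm itX}|\,dt$, with $C$ absolute.

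We also use, for $0\le w\le1$,

$$((1-w)x+wy)^r\le(1-w)x^r+wy^r-2^{1-r}w(1-w)(x-y)^r.\tag{1}$$

Indeed, $(1-w)x^r+wy^r-((1-w)x+wy)^r$ is concave in $w$, vanishes at 0 and 1, and is at least $2^{-r}(x-y)^r$ at $w=1/2$.

## 3 Nested beliefs and sampling error

### 3.1 Players' samples and belief chains

We begin with a heuristic calculation that explains the exponents.

**Example 2 (An intuitive estimate).** Ann believes that later movers misjudge positions by about $s$, where $s$ is small. Such a mover errs when the gap is of order $s$, which happens with probability of order $s$. A predicted line of length $d$ therefore contains about $ds$ mistakes of size about $s$, some by Max and some by Min. If these add up like a random walk, Ann misjudges a position by about $\sqrt{ds^3}$. A player who models Ann starts from this larger error.

The calculation ignores that the line is selected using the same gaps and playouts that determine the mistakes along it. This dependence matters: in backwards induction it makes errors shrink. We will show that from order 1 upwards it no longer does.

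Fix an integer $m\ge1$. A *sample of order $j$* at $h$ is a list of $2^jm$ playouts for each frontier position extending $h$. To *halve* a sample is to keep a uniformly random half of each list, independently for different lists.

**Definition 3 (Reasoners and appraisals).** An *order-$j$ reasoner* at $h$ holds a sample of order $j$. She computes the order-$j$ appraisals of $h0$ and $h1$, and chooses the better one for the mover at $h$. The *appraisal* of a history $h'$ is defined as follows.

- **Base step.** At order 0 it is the backwards induction value of $h'$ when frontier positions are valued by their sample means.
- **Induction step.** At order $j+1$, consider each history $h''$ of positive height that equals or extends $h'$. Halve the sample at $h''$, and predict the move of an order-$j$ reasoner at $h''$ holding that half. Use independent randomness for different $h''$. The predictions determine a *line* from $h'$ to the frontier. The appraisal is the mean of the unhalved list at the end of that line.

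This is an instance of Turrini's solution concept. His belief structures assign a sight $\mathbf B_H(\mathbf q)$ and a set of playouts $\mathbf B_P(\mathbf q)$ to each chain $\mathbf q=(h_0,\dots,h_i)$ of successively longer histories. Neither set may grow when the chain is extended. His Algorithms 2–4 compute the Nested Beliefs Solution at $\mathbf q$ by predicting the move at each later $h$ from $(\mathbf q,h)$. They then compare the resulting lines by averages over $\mathbf B_P(\mathbf q)$.

To obtain our reasoner, attach $2^km$ playouts to each frontier position as terminal histories, and let all sights extend to the frontier. Give a one-element chain all the playouts below it. Halve the sample at each of the first $k$ extensions of a chain, and afterwards only restrict it to the current subtree. This defines an EMTG. After $k$ extensions all evaluations agree, so the recursion becomes backwards induction. The first move of Turrini's Sight-Compatible Epistemic Solution is therefore the move of our order-$k$ reasoner.

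Let $X^j_n$ be the order-$j$ appraisal of a history of height $n$, minus the value of that history. At a history of height $n+1$ with gap $g$, let $Y^j_n$ be the appraisal error of child 1 minus that of child 0. It is a difference of two independent copies of $X_n^j$, and it is independent of $g$.

Write $I(y)$ for the open interval between 0 and $y$. Ties have probability zero and, whoever moves, the reasoner errs exactly when $g\in I(Y^j_n)$. Hence

$$P_j(n+1,m)=\mathbb E\int_{I(Y^j_n)}f\ \asymp\ \mathbb E\min\{1,|Y^j_n|\}.\tag{2}$$

Negating all gaps and playout errors preserves their distribution, preserves every move, and negates every appraisal error. We call this *sign symmetry*.

Put $\alpha_0=0$ and $\alpha_j=(3/2)^{j-1}$ for $j\ge1$. Define

$$\ell(n)=n+\sqrt m,\qquad s_j(n)=\frac1{\ell(n)}\Big(\frac{\ell(n)}{\sqrt m}\Big)^{\alpha_j}.$$

Then $s_0=1/\ell$ and $s_1=1/\sqrt m$. For $j\ge1$, the function $s_j$ is nondecreasing in $n$, and

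$$s_{j+1}^2=\ell s_j^3,\qquad \ell s_j\ge1,\qquad s_j\le s_{j+1}.\tag{3}$$

### 3.2 Analysing one order of belief

Fix $j\ge0$ and consider an appraisal of order $j+1$. The *environment* $\omega_h$ consists of the gaps at and below $h$, together with the playout errors in the order-$(j+1)$ sample at $h$. Write $\omega_h=(a,b,g)$, where $a$ and $b$ are the environments of $h0$ and $h1$, and $g=g_h$. These three are independent, and $a,b$ have the same law. We say that $h$ is at *level* $n$ if its children have height $n$.

Let $A',B'$ be the appraisal errors that the modelled order-$j$ reasoner at $h$ makes on the two children. Put

$$p(a,b,x)=\mathbb P\big(x\in I(B'-A')\mid a,b\big).$$

Then $p=p(a,b,g)$ is the probability, given $\omega_h$, that she is predicted to err.

Let $A,B$ be the order-$(j+1)$ appraisal errors of the children. Given $\omega_h$, the variables $A$, $B$ and the predicted move at $h$ are independent, and

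$$X^{j+1}_{n+1}=\begin{cases}A&\text{with probability }1-p,\\ B-g&\text{with probability }p.\end{cases}\tag{4}$$

Since $f$ is bounded, $\mathbb E[p|g|^l\mid a,b]\le C\,\mathbb E[|B'-A'|^{l+1}\mid a,b]$ for each fixed integer $l\ge0$. Consequently

$$\big\|\mathbb E[p|g|^l\mid a,b]\big\|_r\le C\,\|X^j_n\|_{r(l+1)}^{\,l+1}.\tag{5}$$

Our first lemma says that the predicted line does not favour any kind of subtree.

**Lemma 4 (Neutrality).**

*(i) For every integrable $\psi$, we have $\mathbb E[(1-p)\psi(a)+p\psi(b)]=\mathbb E\psi(a)$.*

*(ii) For each level $i$, let $W_i\ge0$ be a function of the environment and the predicted move at a history of that level, with all moments finite. Let $S_n$ be the sum of these functions along the line predicted from a history of height $n$. Then*

$$\|S_n\|_r\le C\sum_{i<n}\big\|\mathbb E[W_i\mid a,b]\big\|_r+C\Big(\sum_{i<n}\mathbb EW_i^r\Big)^{1/r},$$

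*where on the right each $W_i$ is evaluated at a fixed history of level $i$.*

*Proof.* We have $p(a,b,g)=p(b,a,-g)$, and the two triples have the same law. So $\mathbb E[p\psi(b)]=\mathbb E[p\psi(a)]$, which is (i).

For (ii), put $y_i=\mathbb ES_i^r$. Write $S_{i+1}=S'+W_i$, where $S'$ is the sum $S_a$ or $S_b$ along the line from the chosen child. Applying (i) to $\psi(a)=\mathbb E[S_a^r\mid a]$ gives $\mathbb E(S')^r=y_i$. In particular, $y_i$ is nondecreasing. Also

$$S_{i+1}^r\le (S')^r+CW_i(S_a^{r-1}+S_b^{r-1})+CW_i^r.$$

Given $(a,b)$, the variable $W_i$ is independent of $(S_a,S_b)$. Hölder's inequality therefore gives, for $i<n$,

$$y_{i+1}-y_i\le C\,y_n^{1-1/r}\big\|\mathbb E[W_i\mid a,b]\big\|_r+C\,\mathbb EW_i^r.$$

Summing over $i$, with $y_0=0$, proves (ii). ∎

Next we need predictions that remain uncertain when the environment is known.

**Definition 5 (Hesitancy).** Let $0<\beta,\lambda<1$ and $\sigma>0$. Order $j$ is *$(\beta,\lambda,\sigma)$-hesitant* at level $n$ if there is a set $\mathcal B$ of environments of height $n$ with $\mathbb P(\mathcal B)\ge\lambda$ and the following property. For each $b\in\mathcal B$, with probability at least $1-\beta$ over $a$,

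$$\gamma(a,b):=\int_{-1/\lambda}^{1/\lambda}p(a,b,x)\big(1-p(a,b,x)\big)\,dx\ \ge\ \lambda\sigma.$$

To measure this uncertainty, take one game and one sample of order $j+1$ at a history of height $n$. Twice, independently, halve the sample and compute an order-$j$ appraisal. Let $Z^j_n$ be the difference of the two results. The next lemma shows that uncertainty about just one child suffices for hesitancy.

**Lemma 6 (One uncertain child).** *Suppose that $\|X^j_n\|_2\le D$ and $\mathbb P(|Z^j_n|\ge\delta\sigma)\ge\delta>0$. For $L\ge1$ let*

$$\mathcal A(L)=\{a:\mathbb P(|A'|\le L\mid a)\ge1/2\}.$$

*There are $\lambda=\lambda(D,\delta,L)>0$ and a set $\mathcal B$ with $\mathbb P(\mathcal B)\ge\lambda$ such that $\gamma\ge\lambda\sigma$ on $\mathcal A(L)\times\mathcal B$. Moreover, $\mathbb P(a\notin\mathcal A(L))\le2\,\mathbb P(|X^j_n|>L)$.*

*In particular, for every $\beta$, order $j$ is $(\beta,\lambda,\sigma)$-hesitant at level $n$ for some $\lambda=\lambda(D,\delta,\beta)$.*

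*Proof.* Let $(A'',B'')$ be a conditionally independent copy of $(A',B')$ given $(a,b)$. Choose $L_0=L_0(D,\delta)$ with $\mathbb P(|X_n^j|>L_0)\le\delta/4$. The event

$$E=\{|B'-B''|\ge\delta\sigma,\ \ |B'|\le L_0,\ \ |B''|\le L_0\}$$

has probability at least $\delta/2$. So $\mathcal B=\{b:\mathbb P(E\mid b)\ge\delta/4\}$ has probability at least $\delta/4$.

Condition on $a\in\mathcal A(L)$ and $b\in\mathcal B$. The variables $A',A''$ are then independent, identically distributed, and independent of $B',B''$. Hence, with probability at least $\delta/32$, the event $E$ holds, $|A'|,|A''|\le L$, and $(A'-A'')(B'-B'')\le0$. In that case $B'-A'$ and $B''-A''$ are at least $\delta\sigma$ apart, and both lie in $[-L-L_0,L+L_0]$.

Now $2p(1-p)$, evaluated at $x$, is the conditional probability that $x$ lies in exactly one of $I(B'-A')$ and $I(B''-A'')$. Up to finitely many points, this says that $x$ lies between $B'-A'$ and $B''-A''$. So the integral of $2p(1-p)$ over $[-L-L_0,L+L_0]$ is at least $\delta^2\sigma/32$. Take $\lambda=\min\{\delta^2/64,\,1/(L+L_0)\}$. The remaining assertions follow from Markov's inequality. ∎

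Hesitancy at one order spreads out the appraisals of the next. Define

$$\varphi_\omega(t)=\mathbb E\big[e^{\mathrm itX^{j+1}_n}\mid\omega\big],\qquad \rho_n(t)=\mathbb E|\varphi_\omega(t)|^2.$$

Conditional Jensen's inequality gives

$$\big|\mathbb Ee^{\mathrm itX_n^{j+1}}\big|^2\le\mathbb E\cos(tZ^{j+1}_n)\le\rho_n(t).\tag{6}$$

Indeed, the middle term is the mean squared modulus of the characteristic function conditioned on the gaps and a sample of order $j+2$. Conditioning also on its halving yields $\rho_n(t)$.

**Lemma 7 (Diffusion).** *The sequence $\rho_n(t)$ is nonincreasing in $n$. If order $j$ is $(\beta,\lambda,\sigma)$-hesitant at $N$ of the levels $0,\dots,n-1$, then*

$$\rho_n(t)\le\beta+\exp\big(-cN\sigma\min\{1,t^2\sigma^2\}\big),$$

*where $c$ depends only on $f$ and $\lambda$.*

*Proof.* Assume $t\ne0$. By (4), $\varphi_{(a,b,g)}=(1-p)\varphi_a+pe^{-\mathrm itg}\varphi_b$. Expanding the square and using neutrality,

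$$\rho_{i+1}=\rho_i-\mathbb E\big[p(1-p)\,|\varphi_a-e^{-\mathrm itg}\varphi_b|^2\big].\tag{7}$$

This proves monotonicity.

Fix $a,b$. For a suitable angle $\vartheta$ and all $x$, we have $|\varphi_a-e^{-\mathrm itx}\varphi_b|\ge|\varphi_a|\,|\sin(tx-\vartheta)|$. Let $H$ be the conditional distribution function of $B'-A'$. Put $u=H(1-H)$ on $[-1/\lambda,1/\lambda]$ and $u=0$ elsewhere. On this window $u=p(1-p)$ almost everywhere, so $\int u=\gamma$.

The superlevel sets of $u$ are intervals, and $u\le1/4$. Put $T=\pi/|t|$. Counting the points of a progression in each superlevel set gives

$$\sum_{l\in\mathbb Z}u(x+lT)\le\frac14+\frac\gamma T\quad\text{for every }x.$$

For $0<\tau<1$, the set $\{x:|\sin(tx-\vartheta)|\le\tau\}$ has period $T$, and has length at most $\tau T$ in each period. The integral of $u$ over it is thus at most $\tau(\gamma+1/|t|)$. If $\gamma>0$, choose $\tau$ to make this bound equal to $\gamma/2$. Then $\tau\ge\frac14\min\{1,|t|\gamma\}$, and

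$$\int u(x)\sin^2(tx-\vartheta)\,dx\ge\frac\gamma{32}\min\{1,t^2\gamma^2\}.$$

The density $f$ is bounded below on the window, and $|\varphi_a|\le1$. At a hesitant level, (7) therefore gives

$$\rho_{i+1}\le\rho_i-c\,\sigma\min\{1,t^2\sigma^2\}\,(\rho_i-\beta)_+.$$

Iterating from $\rho_0\le1$ proves the claim. ∎

### 3.3 Computing the size of the errors

We start with backwards induction, whose errors shrink with depth.

**Proposition 8 (Order zero).** *For all $n$ and $m$, we have $\|X^0_n\|_r\le Cs_0(n)$ and $\mathbb E|X^0_n|\ge cs_0(n)$.*

*Proof.* In this proof $A,B$ are independent copies of $X^0_n$, and $Y=B-A$. Then $X^0_{n+1}$ equals $B-g$ if $g\in I(Y)$, and equals $A$ otherwise. Exchanging $A$ and $B$ shows that, for convex $\Phi$ of polynomial growth,

$$\mathbb E\Phi(X^0_n)-\mathbb E\Phi(X^0_{n+1})=\frac12\,\mathbb E\int_0^{|Y|}f(x)R(x)\,dx,$$

where

$$R(x)=\Phi(A)+\Phi(B)-\Phi(\min\{A,B\}+x)-\Phi(\max\{A,B\}-x)\ge0.$$

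Thus all even moments are nonincreasing in $n$, and hence bounded by constants.

Take $\Phi(x)=x^r$ and $y_n=\mathbb E(X^0_n)^r$. By (1), $R(x)\ge cx|Y|^{r-1}$ for $x\le|Y|/2$. Therefore

$$y_n-y_{n+1}\ge c\,\mathbb E\big[|Y|^{r-1}\min\{1,|Y|\}^2\big].$$

Sign symmetry gives $\mathbb EA=0$. By the inequalities of Jensen and Hölder,

$$y_n\le\mathbb EY^r\le\Big(\mathbb E\big[|Y|^{r-1}\min\{1,|Y|\}^2\big]\Big)^{\frac r{r+1}}\Big(\mathbb E\max\{1,|Y|\}^{2r}\Big)^{\frac1{r+1}}.$$

The last factor is bounded, so $y_n-y_{n+1}\ge cy_n^{1+1/r}$. This implies $y_{n+1}^{-1/r}\ge y_n^{-1/r}+c$. Since $y_0^{-1/r}\ge c\sqrt m$, the upper bound follows.

Next take $\Phi(x)=|x|$ and $x_n=\mathbb E|X^0_n|$. Here $R\le|A|+|B|-|A+B|\le2\min\{|A|,|B|\}$, while $|Y|\le2\max\{|A|,|B|\}$. So $x_n-x_{n+1}\le Cx_n^2$. Also $x_{n+1}\ge x_n/2$, because $g\notin I(Y)$ with conditional probability at least $1/2$. Thus $1/x_{n+1}\le1/x_n+C$. Finally, $x_0\ge c/\sqrt m$ by Paley–Zygmund. ∎

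**Proposition 9 (Errors at every order).** *Fix $j\ge1$ and $K\ge1$. Whenever $s_j(n)\le K$,*

$$\|X^j_n\|_r\le Cs_j(n)\quad\text{for each }r,\tag{U}$$

$$\mathbb P\big(|Z^j_n|\ge cs_j(n)\big)\ge c.\tag{L}$$

*For $j=0$, (U) holds for all $n$, and (L) holds for $n\le c_0\sqrt m$, with some constant $c_0>0$.*

*Proof.* We use induction on the order, for all $K$ and $r$ at once. Proposition 8 gives (U) at order 0, and Step 1 gives (L) at order 0. Steps 1–5 together pass from one order to the next.

**Step 1: (L) at small heights.** Assume (U) at order $\max\{j-1,0\}$. We show that (L) holds at order $j$ for $n\le c_j\sqrt m$, with some $c_j\in(0,1]$. For $n\le\sqrt m$, all the scales involved are $\asymp m^{-1/2}$.

By (2), the probability that move 1 is selected at some history of the line $00\cdots0$ is at most $Cn/\sqrt m$. Here the selection is by prediction if $j\ge1$, and by backwards induction if $j=0$. So, except with probability $Cn/\sqrt m$, the variable $Z^j_n$ equals the difference between the means of two random halves of the list at the end of that line.

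Each half has size $M=2^jm$. Their symmetric difference has expected size $M$ and size at most $2M$, so it has size at least $M/2$ with probability at least $1/3$. Given the two index sets, the difference of means is $1/M$ times a sum of that many independent copies of $\eta$. By Paley–Zygmund, its modulus is at least $c/\sqrt m$ with probability at least $c$. Taking $c_j$ small proves the claim.

From now on assume the proposition at order $j$, and suppose that $s_{j+1}(n)\le K$.

**Step 2: (L) at order $j+1$.** By Step 1 we may assume $n>c_{j+1}\sqrt m$. We apply Lemmas 6 and 7 with $\beta=1/2$ and $t=1/s_{j+1}(n)$.

- If $j=0$, use the levels $i\le\min\{n-1,c_0\sqrt m\}$ and $\sigma=m^{-1/2}$. There are $N\ge c\sqrt m$ such levels, and $t\sigma=1$.
- If $j\ge1$, use the levels $\lfloor n/2\rfloor\le i<n$ and $\sigma=s_j(n)\asymp s_j(i)$. By (3), $t\sigma\le1$ and $N\sigma^3t^2=N/\ell(n)\ge c$.

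In both cases $\rho_n(t)\le1-c$. By (6), $\mathbb E[1-\cos(tZ_n^{j+1})]\ge c$. Since $1-\cos x\le\min\{2,x^2/2\}$, this gives (L).

**Step 3: (U) at order 1, and a crude bound.** The error $X^{j+1}_n$ is the mean playout error at the end of the predicted line, minus the sum of the gaps at the predicted mistakes on that line. By neutrality, applied at each level, the first term has the law of the mean of $2^{j+1}m$ independent errors.

For the second term, apply Lemma 4(ii) with $W_i=|g|\mathbf 1_{\rm err}$, where $\mathbf 1_{\rm err}$ indicates a predicted mistake. When $j=0$, (5) and Proposition 8 give

$$\|X^1_n\|_r\le\frac C{\sqrt m}+C\sum_{i\ge0}s_0(i)^2+C\Big(\sum_{i\ge0}s_0(i)^{r+1}\Big)^{1/r}\le\frac C{\sqrt m}.$$

This is (U) at order 1. For arbitrary $j$ and $i$, using only $W\le|g|$ gives

$$\|X_i^{j+1}\|_r\le C(i+1).\tag{8}$$

**Step 4: the conditional mean stays small.** Let $j\ge1$. Write $\mu_\omega$ for the conditional mean of the order-$(j+1)$ appraisal error given the environment $\omega$. Put $y_i=\mathbb E\mu_\omega^r$ for an environment of height $i$. We claim that

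$$y_i\le Cs_j(i)^r\qquad(i\le n).\tag{9}$$

Fix a level $i<n$ and write $s=s_j(i)\le K$. By (4), $\mu_{(a,b,g)}=(1-p)\mu_a+p\mu_b-pg$. Dropping the term $pg$ changes the $r$-th power by at most $Cp|g|(|\mu_a|^{r-1}+|\mu_b|^{r-1}+|g|^{r-1})$. So (1), neutrality, (5) and Hölder's inequality give

$$y_{i+1}\le y_i-c\,\mathbb E\big[p(1-p)(\mu_a-\mu_b)^r\big]+Cs^2y_i^{1-1/r}+Cs^{r+1}.\tag{10}$$

Apply Lemma 6 with $\sigma=s$ and $L=1$, and write $\mathcal A=\mathcal A(1)$. Sign symmetry preserves $\mathcal A$ and negates $\mu_a$. By convexity, $\mathbb E[\mathbf 1_{\mathcal A}(\mu_a-x)^r]\ge\mathbb E[\mathbf 1_{\mathcal A}\mu_a^r]$ for every real $x$. Since $a$ and $b$ are independent,

$$\mathbb E\big[p(1-p)(\mu_a-\mu_b)^r\big]\ge cs\,\mathbb E\big[\mathbf 1_{\mathcal A}(a)\mathbf 1_{\mathcal B}(b)(\mu_a-\mu_b)^r\big]\ge cs\,\mathbb E[\mathbf 1_{\mathcal A}\mu_a^r].$$

The complement of $\mathcal A$ contributes little. By (U) at order $j$ with moment $8r$, it has probability at most $Cs^{8r}$. By (3), $i+1\le\ell(i)\le K^2s^{-3}$, so (8) gives $\|\mu_a\|_{2r}\le Cs^{-3}$. Cauchy–Schwarz now gives $\mathbb E[\mathbf 1_{\mathcal A^c}\mu_a^r]\le Cs^r$.

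Substituting in (10) and using Young's inequality, we obtain

$$y_{i+1}\le(1-cs)y_i+Cs^{r+1},$$

where we may take $c\le1/K$. Since $y_0\le Cs_j(0)^r$ and $s_j$ is nondecreasing, (9) follows by induction on $i$.

**Step 5: (U) at order $j+1\ge2$.** Condition on the environment at height $n$, and reveal the predicted line from the top. Along the line, $V(h)+\mu_{\omega_h}$ is a martingale that ends at the appraisal. Its increment at $h$ is $(\mathbf 1_{\rm err}-p)\Delta$, where $\Delta=\mu_b-\mu_a-g$.

Let $W_i$ be the squared increment at level $i$. For $l\ge1$ we have $\mathbb E[W_i^l\mid a,b,g]\le p|\Delta|^{2l}$. Put $s=s_j(n)$. Then (5), (9) and Hölder's inequality give

$$\big\|\mathbb E[W_i\mid a,b]\big\|_r\le Cs^3,\qquad\mathbb EW_i^r\le Cs^{2r+1}.$$

By Burkholder's inequality, Lemma 4(ii) and (3),

$$\|X^{j+1}_n-\mu_\omega\|_{2r}^2\le Cs^2\big(ns+(ns)^{1/r}\big)\le C\ell(n)s^3=Cs_{j+1}(n)^2.$$

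Together with (9), this proves (U). ∎

### 3.4 The playout threshold

For $k\ge1$ we have $\theta_k=2-2/\alpha_k$, and

$$s_k(d-1)\asymp s_k(d)\asymp m^{-1/2}+\big(d^{\theta_k}/m\big)^{\alpha_k/2}.\tag{11}$$

Let $\pi_k$ be the probability that the order-$k$ reasoner at the root errs, conditioned on all gaps and all her playouts. The only remaining randomness is in the halvings.

**Theorem 10 (Collapse Theorem).** *Consider the games and reasoners of Definitions 1 and 3, and fix $k\ge2$. Along any sequence of pairs $(d,m)$ with $m/d^{\theta_k}\to0$, we have $\pi_k\to1/2$ in probability.*

*Proof.* Put $n=d-1$. By (11), the hypothesis says that $s_k(n)\to\infty$. We prove the theorem in this form by induction on $k$. For $k=1$ the statement is vacuous, because $s_1\le1$.

Let $k=j+1\ge2$, and use the notation of Section 3.2. By passing to subsequences, we may assume that $s_j(n)$ is either bounded or tends to infinity. Put $\sigma=\min\{1,s_j(n)\}$. The hypothesis forces $n/\sqrt m\to\infty$. So $n\sim\ell(n)$, and (3) gives $n\sigma^3\to\infty$.

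**Step 1: order $j$ hesitates.** We claim that for every $\beta$ there is $\lambda$ such that, eventually, order $j$ is $(\beta,\lambda,\sigma)$-hesitant at all levels $i\in[n/3,n]$. We also claim that at these levels

$$\big\|\mathbb E[p\mid a,b]\big\|_2\le C\sigma,\qquad\mathbb E[p|g|]\le C\sigma.\tag{12}$$

If $s_j(n)$ is bounded, then $s_j(i)\asymp\sigma$. Both claims follow from Proposition 9, Lemma 6 and (5).

If $s_j(n)\to\infty$, then eventually $\sigma=1$, and (12) is immediate. The variable $p$ is the conditional expectation, given $\omega_h$, of $\pi_j$ for the modelled reasoner. The induction hypothesis applies to every choice of levels $i\in[n/3,n]$ along the sequence. Hence $\mathbb E|p-1/2|\to0$ uniformly over these levels. Since $f$ is bounded below on $[-1,1]$, we get $\int_{-1}^1p(1-p)\,dx\to1/2$ in probability. Markov's inequality then gives hesitancy with $\lambda=1/4$.

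**Step 2: the appraisals spread out.** Apply Lemma 7 to the levels in $[n/3,2n/3)$. Since $n\sigma^3\to\infty$ and $\beta$ is arbitrary, $\rho_{\lceil2n/3\rceil}(t)\to0$ for every $t\ne0$. Monotonicity of $\rho_i$, (6), Esseen's inequality and dominated convergence give, for every fixed $L$,

$$Q(L):=\max_{2n/3\le i\le n}\ \sup_x\ \mathbb P(|X^k_i-x|\le L)\longrightarrow0.\tag{13}$$

**Step 3: their distribution forgets the environment.** Let $F_\omega$ be the conditional distribution function of the order-$k$ appraisal error. Fix $x$, and let $v_i$ be the variance of $F_\omega(x)$ at height $i$. By (4),

$$F_{(a,b,g)}(x)=(1-p)F_a(x)+pF_b(x+g).$$

Bound $v_{i+1}$ by the mean squared distance from $\mathbb EF_a(x)$. All these distribution functions take values in $[0,1]$, so neutrality gives

$$v_{i+1}\le v_i-\mathbb E\big[p(1-p)(F_a(x)-F_b(x))^2\big]+2\,\mathbb E\big[p\,|F_b(x+g)-F_b(x)|\big].$$

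Let $2n/3\le i<n$. For each fixed $b$, the mean over $a$ of $(F_a(x)-F_b(x))^2$ is at least $v_i$. By hesitancy, the first expectation is therefore at least $c\sigma(v_i-\beta)$, where we may take $c\le1$.

For the second expectation, use

$$|F_b(x+g)-F_b(x)|\le\mathbb P(|B-x|\le L\mid b)+|g|/L.$$

By (12) and Cauchy–Schwarz, that expectation is at most $C\sigma(Q(L)^{1/2}+1/L)$. Since $L$ is arbitrary, (13) shows that it is $o(\sigma)$, uniformly in $x$ and $i$. Thus

$$v_{i+1}-\beta\le(1-c\sigma)(v_i-\beta)+o(\sigma).$$

Iterate from $\lceil2n/3\rceil$ to $n$. Since $n\sigma\to\infty$ and $\beta$ is arbitrary, at height $n$ we obtain

$$\sup_x\ \mathbb E|F_\omega(x)-\bar F(x)|\longrightarrow0,\tag{14}$$

where $\bar F$ is the unconditional distribution function of $X^k_n$. The same holds for left limits, by bounded convergence.

**Step 4: the decision at the root.** Let $(a,b,g)$ be the environment of the root, and put

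$$G=\mathbb P(B-A\le g\mid a,b,g)=\int F_b(x+g)\,dF_a(x).$$

Almost surely, $\pi_k=1-G$ if $g>0$ and $\pi_k=G$ if $g<0$.

Since $b$ is independent of $(a,g)$, (14) lets us replace $F_b$ by $\bar F$ at a cost of $o(1)$ in $L^1$. The result equals $\int\big(1-F_a((y-g)^-)\big)\,d\bar F(y)$, and here we may replace $F_a$ by $\bar F$ in the same way. So $G-\mathbb P(Y^k_n\le g\mid g)\to0$ in $L^1$.

The variable $Y^k_n$ is symmetric, so $\mathbb P(Y^k_n\le g\mid g)$ is within $Q(|g|)$ of $1/2$. By (13), $G\to1/2$ in probability. ∎

This conclusion does not rely on backwards induction as the standard of good play. Take any rule that names a first move as a function of the game and the player's playouts, such as a best response in expectation to some population of fallible opponents. Under the hypothesis of Theorem 10, she plays that move with probability tending to $1/2$.

**Theorem 11 (Playout Theorem).** *Consider the games and reasoners of Definitions 1 and 3. For each fixed $k\ge0$, uniformly in $d,m\ge1$,*

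$$P_k(d,m)\asymp\min\{1,s_k(d)\}.$$

*In particular, for $k\ge1$, we have $P_k(d,m)\to0$ if and only if $m/d^{\theta_k}\to\infty$.*

*Proof.* Put $n=d-1$ and $s=s_k(n)\asymp s_k(d)$. The upper bound is trivial if $s>1$. Otherwise it follows from (2) and (U).

For the lower bound with $k=0$, Proposition 8 gives $\mathbb E|Y^0_n|\ge\mathbb E|X^0_n|\ge cs$ and $\|Y_n^0\|_2\le Cs$. Paley–Zygmund gives $\mathbb P(|Y^0_n|\ge cs)\ge c$, and (2) applies.

Let $k\ge1$. There is $K\ge1$ such that $P_k\ge1/4$ whenever $s>K$. For $k\ge2$ this follows from Theorem 10, and for $k=1$ it is vacuous.

Suppose then that $s\le K$. For every real $x$, (L) gives

$$2\,\mathbb P(|X^k_n-x|\ge cs/2)\ge\mathbb P(|Z^k_n|\ge cs)\ge c.$$

Conditioning on one of the two independent terms of $Y^k_n$ gives $\mathbb P(|Y^k_n|\ge cs/2)\ge c/2$. Now (2) proves the lower bound. The last assertion follows from (11). ∎

## 4 Conclusions and potential developments

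In symmetric prefix value games with random halving, each fixed order of belief has its own playout exponent. The exponents $0,\frac23,\frac{10}9,\frac{38}{27},\dots$ for $k=1,2,3,4,\dots$ increase strictly to 2. Order two is the first at which, with a fixed number of playouts per position, unlimited depth makes the move random.

The proof also locates the cause. In the range of Proposition 9, and for $j\ge1$, inequality (9) shows that the average of an order-$(j+1)$ appraisal over all halvings has error only $O(s_j)$. The growth to $s_{j+1}$ comes from committing to a single predicted line, as the point beliefs of an EMTG require. If later movers really hold the samples and beliefs attributed to them, the player's predictions are of course correct. Our results measure how far her move is then determined by those attributions rather than by the game.

Three extensions remain open. Lemma 4 uses the random assignment of movers, so we have not proved the same exponents for strictly alternating turns. Our constants depend on $k$, so orders that grow with the depth are not covered. Finally, one may ask whether probabilistic beliefs at every level of an EMTG would remove the amplification altogether.
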